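# A BOUNDED NUMBER OF WEIGHTS DISTINGUISHES ALL GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adjustable weights of a Symmetry Network correspond to the orbits of its group on the connections. We ask how many such weights are needed to distinguish all non-isomorphic graphs on $n$ vertices. The answer does not grow with $n$: at most 99 suffice, whereas cyclic symmetry requires unboundedly many. The network constructed also has bounded depth and $2^{O(n)}$ nodes, which is optimal up to the constant in the exponent. No conjecture is assumed. In place of the graph reconstruction conjecture we prove that every graph has a vertex colouring, specified by $O(n)$ bits, which makes it reconstructible from its subgraphs of polylogarithmic size.

**Key words.** Symmetry Network, weight sharing, discriminability, graph reconstruction, symmetric circuit.

**AMS subject classifications.** 05C60, 20B25, 68Q06, 68T07.

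**Abbreviated title.** Boundedly Many Weights.

## 1 Introduction

When Shawe-Taylor [17] studied the discriminability of Symmetry Networks he gave two designs for telling apart all graphs on $n$ vertices. The first has a hidden node for each of the $n!$ permutations and $\binom n2+3$ weight classes. The second has about $2^n$ nodes, depth $n-2$ and only $2(n-2)$ weight classes, but it succeeds for all $n$ exactly when the graph reconstruction conjecture is true. Since symmetries are introduced in order to reduce the number of weights, it is natural to ask how far the reduction can go before discriminability is lost.

We show that 99 weight classes are enough for every $n$, in a network with $2^{O(n)}$ nodes (Theorem 6.1). If more weight classes are allowed, two hidden layers of that size suffice (Corollary 6.1). By the work of Cai, Fürer and Immerman [7] and the theory of symmetric circuits [3, 9], no design has $2^{o(n)}$ nodes.

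The later fully discriminating designs known to us use a hidden copy of the whole group [15, 16], tensors of order at least linear in $n$ [13], or again the reconstruction conjecture [8]. Amir *et al.* [2] and Bravo, Kozachinskiy and Rojas [6] showed that with an analytic activation function one real number at a node can encode a multiset, and we use their idea. The networks of [6] have a single parameter, but this comes from reusing a number on connections which no symmetry relates. Their number of weight classes grows with the order and the number of rounds of the Weisfeiler–Leman test being simulated. Bhattacharyya [5] measures a symmetric circuit by its number of orbits, much as we do, but treats circuits of bounded order and finite precision, which cannot distinguish all graphs.

Our proof has two independent parts. The first shows that boundedly many weight classes can recover a whole adjacency matrix. The second is a reconstruction theorem. Nýdl [14] showed that for each $\varepsilon>0$ some graphs are not determined by their subgraphs on $(1-\varepsilon)n$ vertices, although much smaller subgraphs suffice for random graphs and colourings, see for example [10]. We prove that subgraphs of polylogarithmic size suffice for *every* graph, once it has been coloured at an average cost of $O(1)$ bits per vertex. The argument borrows the alternation of individualisation and decomposition from Goldberg [11] and Zemlyachenko [18], random distinguishing sets from Babai [4], and flips as used by Grohe and Neuen [12]. The new requirement is that the whole process be recoverable from counts of small subgraphs.

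## 2 Notation and Definitions

We use the model of [17]. Each computational node of a feedforward network applies a function $f$ to a weighted sum of earlier activations plus a threshold. Inputs are 0, 1 valued and there is one output node. Throughout, $f$ is analytic on the real line and is not a polynomial. The sigmoid is an example.

A *Symmetry Network* is a network together with a group of automorphisms which fix the output. The orbits on connections, including threshold connections, are the *weight classes*. A weight assignment is *allowable* if it is constant on each class. No other sharing of weights is imposed. We call an orbit of nodes a *layer*. Connections may join a layer to any later layer. Two inputs are *distinguished* if some allowable assignment gives them different outputs.

In a *Graph Recognition Symmetry Network* of order $n$ the group is $S_n$ and the input nodes are the unordered pairs from $V=\{1,\dots,n\}$. We regard a graph $G$ as a symmetric 0, 1 valued function $G(u,v)$ with $G(u,u)=0$. The network has *full discriminability* if it distinguishes every two non-isomorphic graphs. In that case almost every allowable assignment distinguishes all such pairs at once, since the difference of two outputs is an analytic function of the weights.

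We write $\Sigma(X)$ for the symmetric group on $X$ and $\{\!\{\cdots\}\!\}$ for a multiset. Logarithms are to base 2.

The *shape* of a colouring $c:V\to\{1,\dots,k\}$ is the sequence $(n_1,\dots,n_k)$ of sizes of its colour classes. Colourings need not be proper. The *type* of a tuple of vertices in a coloured graph records their colours, which of them are equal and which are adjacent. The *$m$-deck* is the multiset of types of all $m$-tuples. For given $n$, it carries the same information as the numbers of induced coloured subgraphs of each isomorphism class on at most $m$ vertices.

## 3 Weight Classes

We first record that weights can be chosen so that no node loses information. This is the argument of [2, 6] adapted to our setting. Compare also [17, Theorem 6.2].

**Proposition 3.1** *Every Symmetry Network has an allowable assignment with the following property. If two nodes of one computational layer have equal activations, possibly under different inputs, then through each weight class they receive equal multisets of activations.*

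**Proof:** We treat the layers in order, arranging that the finitely many distinct activations occurring on each computational layer are linearly independent over the rationals. A weight class entering the next layer comes from a single layer and supplies each node with the same number of activations. Their sum therefore determines their multiset. This also holds when they come from the inputs.

Choose weights $w$ on the entering classes so that distinct vectors of these sums give distinct weighted totals $t_1,\dots,t_N$. We use weights $\lambda w$ and threshold $\theta$. Suppose that $\sum_j z_jf(\lambda t_j+\theta)$ vanishes for all $\lambda,\theta$. Differentiating $k$ times in $\lambda$ at 0 gives $f^{(k)}(\theta)\sum_j z_jt_j^k=0$. As $f$ is not a polynomial, $\sum_j z_jt_j^k=0$ for every $k\ge0$, and so $z=0$. Each non-zero rational vector $z$ thus excludes only a null set of pairs $(\lambda,\theta)$. Any remaining pair makes the numbers $f(\lambda t_j+\theta)$ rationally independent, and in particular distinct. ∎

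The next result shows that a bounded number of weight classes cannot be expected for groups in general.

**Proposition 3.2** *Let a cyclic group of odd prime order $p$ rotate $p$ inputs. If a Symmetry Network for this group has $K$ weight classes and distinguishes all inputs which are not rotations of one another, then $3^K\ge p-2$.*

**Proof:** Each layer is a fixed node or a copy of $\mathbb Z_p$. A class between two copies joins $t+g$ to $t$ for all $t$ and some offset $g$. Let $W$ be the set of subset sums of the offsets, so that $|W-W|\le3^K$. A path uses each class at most once. Hence, given the activations of the earlier fixed nodes, the activation of node $t$ of a copy is a function of the window $(\mathbf i(t+w))_{w\in W}$ of the input $\mathbf i$. The function is the same for all $t$.

Consider an input with ones only at 0 and $d$, where $d\notin W-W$. Its windows consist of each unit vector twice, together with zero vectors. By induction through the layers, the activations of the fixed nodes do not depend on $d$. Two such inputs are rotations of one another only if their values of $d$ agree up to sign. So at most two residues lie outside $W-W$. ∎

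To exploit the subgroups of $S_n$ we need a language for describing layers. Let $\Lambda$ be a set of $L\le n$ *positions*. For a graph $x$ on $\Lambda$ and $g\in\Sigma(\Lambda)$ put $(xg)(i,j)=x(g(i),g(j))$.

*Features* are functions of $x$ defined as follows. Each entry $x(i,j)$ is a feature. Given features $\phi_1,\dots,\phi_r$, permutations $g_1,\dots,g_r$ and a subgroup $H$ of $\Sigma(\Lambda)$, a *step* of cost $r+1$ produces the feature

$$\psi(x)=\Big(\{\!\{\phi_k(xhg_k)\mid h\in H\}\!\}\Big)_{k=1,\dots,r}.$$

When $H$ is trivial the step simply lists the values $\phi_k(xg_k)$, and we call it a *listing*. The *cost* of a feature is the total cost of the steps which produce it. A step is counted once, however often its result is used.

A *frame* is an injection $a:\Lambda\to V$. It gives a graph $G_a(i,j)=G(a(i),a(j))$ on $\Lambda$, and $G_{ag}=G_ag$.

**Proposition 3.3** *For a feature $\phi$ of cost $K$ one can place above the input layer a system of layers on which $S_n$ acts, with at most $K$ weight classes and $Kn^L$ nodes, and assign to each frame $a$ a node $\nu_\phi(a)$ of one of the layers, so that under the weights of Proposition 3.1 the activation of $\nu_\phi(a)$ determines $\phi(G_a)$. If the last step is a listing, the nodes of that layer are the frames themselves.*

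**Proof:** For the feature $x(i,j)$ take the input node $\{a(i),a(j)\}$. For a step as above, create a layer whose nodes are the sets $\nu_\psi(a)=aH$. For each $k$ and every frame $a$, connect $\nu_{\phi_k}(ag_k)$ to $aH$. Since $S_n$ is transitive on frames, the connections for a given $k$ form one weight class. The threshold adds one more.

Through the $k$th class, the node $aH$ receives the nodes $\nu_{\phi_k}(ahg_k)$ with $h\in H$. Each arises from the same number of elements $h$, because the stabiliser of $aH$ in $S_n$ is transitive on the frames in $aH$. This number does not depend on $a$. By Proposition 3.1 and induction, the activation of $aH$ determines each multiset in $\psi(G_a)$. ∎

## 4 Reading a Labelled Graph

A listing of all entries of $x$ has quadratic cost. Taking a multiset over a subgroup is cheap, but forgets which value came from which group element. We restore this information by letting the subgroup also turn a *dial*, a small set of positions whose adjacencies show how far it has been turned. The dial itself is read using averages with distinct prime denominators.

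**Theorem 4.1** *Let $L\ge3$. There are distinct positions $o,d_0,d_1$ and a feature $\phi$ of cost at most 95, ending with a listing, with the following property. If $\phi(x)=\phi(y)$ then $x(o,d_0)=y(o,d_0)$, and if in addition $x(o,d_0)\ne x(o,d_1)$ then $x=y$.*

**Proof:** If $L\le30$, list the entries $x(o,i)$, and then list this feature under $L$ permutations taking $o$ to each position in turn. This determines $x$ at cost at most 61.

Otherwise let $q\ge3$ be the largest prime with $1+q+q^3\le L$. Divide $\Lambda$ into a position $o$, a set $D=\{d_i\mid i\in\mathbb Z_q\}$ and a remainder $R$. Identify a subset $R_0$ of $R$ with $\mathbb Z_q^3$. The *dial* of $x$ is the string $(x(o,d_i))_i$. Call $x$ *admissible* if its dial is not constant. Let $\rho$ send each $d_i$ to $d_{i+1}$ and fix the other positions.

*Reading the dial.* Let $p_i$, $i\in\mathbb Z_q$, be the first $q$ primes. Each is at most $q^2$, so we can choose disjoint sets $Q_i$ consisting of $d_i$ and $p_i-1$ positions of $R$. Put

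$$\alpha(x)=\{\!\{(xh)(o,d_0)\mid h\in\Sigma(D)\}\!\},\qquad \beta(x)=\{\!\{\alpha(xh)\mid h\in\textstyle\prod_i\Sigma(Q_i)\}\!\}.$$

The value $\alpha(xh)$ determines $\sum_i x(o,h(d_i))$. Averaging over $h$, we see that $\beta(x)$ determines $\sum_i k_i/p_i$, where $k_i$ is the number of neighbours of $o$ in $Q_i$. On clearing denominators, it determines each $k_i$ modulo $p_i$.

Replacing $x$ by $x\rho$ changes $k_i$ by $x(o,d_{i+1})-x(o,d_i)$. The entries are 0 or 1, so $\beta(x)$, $\beta(x\rho)$ and $x(o,d_0)$ together determine the dial. Let $\phi_0$ list $\beta(x)$, $\beta(x\rho)$ and the entries of $x$ on the five pairs

$$\{o,d_0\},\quad\{d_0,d_1\},\quad\{o,\mathbf 0\},\quad\{d_0,\mathbf 0\},\quad\{\mathbf 0,(1,0,0)\},\tag{1}$$

where $\mathbf 0$ is the zero of $R_0$. The cost so far is $2+2+8=12$.

*Turning the dial.* Say that a feature $\phi$ *reads* a set $P$ of pairs if it determines the dial of every graph, and if for admissible $x$ the equation $\phi(x)=\phi(y)$ forces $x$ and $y$ to agree on $P$. Thus $\phi_0$ reads the pairs (1).

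Suppose that $\phi$ reads $P$. Let $g$ have order $q$, fix $o$ and induce a $q$-cycle on $D$. At a further cost of $2+3=5$ we obtain

$$\phi'(x)=\big(\phi(x),\ \{\!\{\phi(xg^i)\mid i\in\mathbb Z_q\}\!\}\big).$$

We claim that $\phi'$ reads $\bigcup_i g^i(P)$. Let $x$ be admissible and $\phi'(x)=\phi'(y)$, so that $x$ and $y$ have the same dial. For each $i$ there is a $j$ with $\phi(xg^i)=\phi(yg^j)$. Then $xg^i$ and $xg^j$ have the same dial. A non-constant string of prime length has distinct rotations, so $i=j$. Since $xg^i$ is admissible, it agrees with $yg^i$ on $P$. This proves the claim.

We use the claim ten times, noting that the set of pairs read never shrinks. In the first eight uses $g$ acts as $\rho$ on $D$, acts on $R_0$ as described next, and fixes everything else.

Let $T_{ij}$ be the map of $R_0$ which adds coordinate $j$ to coordinate $i$. Use $T_{21},T_{31},T_{12},T_{13},T_{21}$ in that order. Powers of the first two carry $(1,0,0)$ to every $(1,b,c)$. The next two reach every $(a,b,c)$ with $(b,c)\ne(0,0)$, and the last reaches $(a,0,0)$ for $a\ne0$. So every pair in $R_0$ containing $\mathbf 0$ is read.

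Next use the three unit translations of $R_0$. Now all pairs in $R_0\cup\{o\}$ are read, and for each $v\in R_0$ so is some pair $\{d_i,v\}$.

For the ninth use let $g$ fix everything outside $D$ and permute the subscripts in Walecki's zigzag cycle $(0,1,-1,2,-2,\dots)$, see [1]. The images of $\{d_0,d_1\}$ realise every non-zero difference of subscripts up to sign. For the tenth use take $g=\rho$. All pairs in $\{o\}\cup D\cup R_0$ are now read, at total cost 62.

*The remaining positions.* The next prime after $q$ is at most $2q-1$, so

$$|R|\le(2q-1)^3+q-2\le8(q^3-1).$$

Choose $U\subset R_0$ with $|U|=(q^3-1)/2$. Then $|R|\le16|U|$. There are 15 permutations of $R$ which fix $U$ pointwise and whose images of $R_0\setminus U$ cover $R\setminus U$. Listing our feature under these reads every pair meeting $\{o\}\cup D\cup U$. Listing the result under 16 permutations of $R$ whose images of $U$ cover $R$ reads every pair. The total cost is $62+16+17=95$. ∎

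Taking $L=n$ and connecting all frames to the output already gives full discriminability with boundedly many weight classes, but with at least $n!$ nodes. The next section allows us to use much shorter frames.

## 5 Reconstruction of Coloured Graphs

Let the vertex set of a graph be partitioned into *cells*. A *flip* is a graph obtained by complementing the edges between some pairs of cells and inside some cells. It remains a flip when the partition is refined. The partition *resolves* a set $M$ if each $z\in M$ forms a cell by itself and is adjacent to all or none of each cell.

In the next two propositions $\ell\ge100$ is an integer, and

$$\Delta=\ell^7,\qquad B=\ell^{11}.$$

**Proposition 5.1** *Let $G$ be a graph on a set $A$ of at most $n$ vertices, partitioned into cells of size at most $2^\ell$. There is a set $M_1$ of at most $3n/\ell^2$ vertices with the following property. For every refinement resolving $M_1$ there is a set $M_2$ of at most $3n/\ell^2$ vertices such that every further refinement resolving $M_2$ admits a flip of maximum degree at most $\Delta$.*

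**Proof:** Let $\delta(u,u')$ count the $w\in A$ with $G(u,w)\ne G(u',w)$. Put each vertex into $M_1$ independently with probability $\ell^{-2}$. Let $\delta^*(u)$ be the maximum of $\delta(u,u')$ over those $u'$ in the cell of $u$ with $G(u,z)=G(u',z)$ for all $z\in M_1$. A given $u'$ in the cell qualifies with probability at most $e^{-\delta(u,u')/\ell^2}$. As $\delta e^{-\delta/\ell^2}$ decreases for $\delta\ge\ell^2$, the expectation of $\delta^*(u)$ is at most

$$\ell^4+2^\ell\ell^4e^{-\ell^2}\le2\ell^4.$$

By Markov's inequality we can fix $M_1$ with $|M_1|\le3n/\ell^2$ and $\sum_u\delta^*(u)\le6\ell^4n$.

Take a refinement resolving $M_1$. For cells $X,Y$, possibly equal, let $\eta$ be the mean of $G$ on $X\times Y$, and complement this block if $\eta>1/2$. The resulting flip has at most $\min(\eta,1-\eta)|X||Y|$ ones in the block. For independent uniform $u,u'\in X$ and $v,v'\in Y$,

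$$\begin{aligned}\min(\eta,1-\eta)&\le2\eta(1-\eta)=\Pr[G(u,v)\ne G(u',v')]\\&\le\Pr[G(u,v)\ne G(u',v)]+\Pr[G(u',v)\ne G(u',v')].\end{aligned}$$

Multiply by $|X||Y|$ and sum over $X$ and $Y$. Each of the two terms contributes at most $\sum_u\delta^*(u)$, so the degrees of the flip sum to at most $12\ell^4n$.

Let $M_2$ consist of the vertices of degree greater than $\Delta$ in this flip. Then $|M_2|\le12n/\ell^3\le3n/\ell^2$. Once $M_2$ is resolved, deleting all edges at $M_2$ gives another flip, and this has the required degrees. ∎

In a graph $F$, say that $v$ *sees* $z$ if they lie in one component and the ball about $v$ of radius $\operatorname{dist}(v,z)$ has at most $B$ vertices. Call a component *small* if it has at most $B$ vertices.

**Proposition 5.2** *Let $F$ have at most $n$ vertices and maximum degree at most $\Delta$.*

*(i) Each vertex is seen by at most $B^{3+\log B}$ vertices.*

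*(ii) There is a set $Z$ of at most $3n/\ell^2$ vertices such that every vertex outside the small components sees a member of $Z$.*

**Proof:** (i) Let $N_d$ count the vertices at distance $d$ from $z$ which see $z$. Then $N_0=1$, $N_1\le B$, and $N_d=0$ for $d\ge B$. Suppose that $v$ is counted by $N_d$ with $d\ge2$. Let $u$ be at distance $\lceil d/2\rceil$ from $z$ on a shortest path to $v$. The ball of radius $\lceil d/2\rceil$ about $u$ contains $v$ and lies inside the ball of radius $d$ about $v$. So it has at most $B$ vertices, and $u$ sees $z$. Hence $N_d\le BN_{\lceil d/2\rceil}$, which gives $N_d\le B^{1+\lceil\log d\rceil}$. Now sum over $d<B$.

(ii) If $v$ is outside the small components, the largest ball about $v$ with at most $B$ vertices has more than $B/(\Delta+1)\ge\ell^3$ vertices, and $v$ sees them all. Choose each vertex independently with probability $\ell^{-2}$. Then add every such $v$ which sees no chosen vertex, noting that $v$ sees itself. The expected size of the resulting set is at most $n\ell^{-2}+ne^{-\ell}\le3n/\ell^2$. ∎

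We next describe what can be computed from a deck. Fix two coloured graphs on disjoint sets $V$ and $V'$ of size $n$. Consider functions of a tuple $\bar u$ taken wholly from $V$ or wholly from $V'$. Such a function is *$s$-local* if it has the form

$$\bar u\mapsto\sum_{\bar v}\Phi(\operatorname{type}(\bar u,\bar v)),$$

where $\bar v$ runs over the $s$-tuples from the same graph, and the real function $\Phi$ is common to both graphs. We allow $\bar u$ to be empty, giving one number for each graph.

The following rules are immediate. The $s$-local functions form a vector space and are $(s+1)$-local. The product of an $s$-local and a $t$-local function is $(s+t)$-local. Summing an $s$-local function over one argument gives an $(s+1)$-local function. If the two graphs have equal $m$-decks, then an $m$-local function without arguments has the same value on both.

A subset of $V\cup V'$ is called $s$-local if its indicator is. When the $m$-decks are equal and $s<m$, such a set has equally many vertices in $V$ and in $V'$.

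**Proposition 5.3** *Let a $t$-local set of at most $2^b$ vertices be split according to the values of any finite family of 0, 1 valued $s$-local functions. Then each part is $(t+bs)$-local.*

**Proof:** We use the standard fact that every real function $\chi$ on a set of $N$ binary vectors is given by a polynomial of degree at most $\log N$. To see this for $N>1$, take a non-constant coordinate $y$. Replacing it by $1-y$ if necessary, assume that $y=1$ on at most half the set. By induction represent $\chi$ by $P_0$ where $y=0$, and $\chi-P_0$ by $P_1$ where $y=1$. Then $P_0+yP_1$ has the required degree.

The indicator of a part is therefore the indicator of the whole set multiplied by a polynomial of degree at most $b$ in the given functions. ∎

We can now prove the reconstruction theorem. It will be important that the shape of the colouring does not depend on the graph.

**Theorem 5.1** *There is an absolute constant $C_0$ such that for every $n\ge3$ there are a positive integer $m\le C_0(\log n)^{56}$ and a shape $(n_1,\dots,n_k)$, with $n_1=n_2=n_3=1$, satisfying the following.*

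*(i) There are at most $C_0^n$ colourings of this shape, and $\sum_i\min(n_i,m)\le C_0n/(\log n)^2$.*

*(ii) For every graph $G$ on $V$ and distinct vertices $v_1,v_2,v_3$, there is a colouring $c$ of this shape with $c(v_i)=i$ such that every coloured graph on $n$ vertices with the same $m$-deck as $(G,c)$ is isomorphic to $(G,c)$.*

**Proof:** Fix an integer $\ell_*\ge100$ so large that

$$B^{3+\log B}\le2^{\lfloor\sqrt\ell\rfloor}\qquad\text{for all }\ell\ge\ell_*,\text{ where }B=\ell^{11}.\tag{2}$$

Put $\ell_0=\lceil\log n\rceil$ and $\ell_{j+1}=\lfloor\sqrt{\ell_j}\rfloor$. Let $J$ be the first index with $\ell_J<\ell_*$. Then

$$\prod_{j<J}\ell_j\le\ell_0^2,\qquad\sum_{j<J}1/\ell_j\le2/\ell_*.\tag{3}$$

We take $m=8\ell_*\ell_0^{56}$.

*Construction of the colouring.* We colour the vertices gradually, while maintaining a set $A$ of *active* vertices partitioned into cells. Every coloured active vertex will form a cell by itself. Initially $A=V$, each $v_i$ has colour $i$, and the uncoloured vertices form one cell.

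Suppose that all cells have size at most $2^\ell$, and that $M\subseteq A$ has at most $\mu$ uncoloured vertices. To *pin* $M$ with parameters $(\ell,\mu)$ we do the following.

1. Choose exactly $\mu$ uncoloured vertices of $V$, including all those of $M$. List them so that the chosen members of each cell are consecutive.
2. Colour the list cyclically with $2^\ell$ new colours. No new colour occurs twice in a cell.
3. Make each newly coloured active vertex a cell, and split all cells according to adjacency to each member of $M$.

The new partition resolves $M$. The sizes of the new colour classes depend only on $\ell$ and $\mu$.

For $j=0,\dots,J-1$ we perform a *stage* with $\ell=\ell_j$ and $\mu=\lfloor3n/\ell^2\rfloor$, starting from cells of size at most $2^\ell$. Pin the set $M_1$, and then the set $M_2$, given by Proposition 5.1 for the induced graph $G[A]$. Let $F$ be the resulting flip. Pin the set $Z$ given by Proposition 5.2 for $F$. Split the cells according to whether a vertex lies in a small component of $F$, and according to which members of $Z$ it sees. Finally remove the small components from $A$.

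The members of a surviving cell all see some common vertex. By Proposition 5.2(i) and (2), the cell has size at most $2^{\ell_{j+1}}$, as the next stage requires. By (3) the stages colour fewer than $n/2$ vertices in all, so the uncoloured vertices do not run out.

After the stages, pin the whole of $A$ with $\ell=\ell_*$ and with $\mu$ the number of vertices still uncoloured. This completes $c$ and makes every cell a singleton. Unused colours are discarded.

*Proof of (i).* The shape depends only on $n$. For a pinning within a stage, the number of ways to place its colours is at most

$$\binom n\mu2^{\ell\mu}\le(e\ell^2/3)^{3n/\ell^2}\,2^{3n/\ell}\le2^{6n/\ell}.$$

By (3) the number of colourings is at most $n^3\,2^{36n/\ell_*}\,2^{\ell_*n}$.

The first stage colours at most $9n/\ell_0^2$ vertices. There are $O(2^{\sqrt{\ell_0}})$ other colours, each contributing at most $m$ to $\sum_i\min(n_i,m)$. This gives the second bound.

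*Proof of (ii).* Let $(G',c')$, on the set $V'$, have the same $m$-deck as $(G,c)$. We retrace the construction, extending the cells to disjoint local subsets of $V\cup V'$. Each splitting will be made by local functions which agree on $V$ with those used in the construction. We shall check that every resulting part is $s$-local with $s<m$. Each part then has equally many vertices in $V$ and $V'$. In particular the non-empty parts correspond exactly to the cells of the construction, and have twice their size. Write $A'$ for the set of vertices of $V'$ in the current extended cells.

The initial cells are defined by colours, so they extend to 1-local sets. Suppose that the extended cells are $t$-local, with $t\ge1$, and consider a pinning. Let $z$ be a member of $M$ or a newly coloured active vertex. It is the only vertex of colour $c(z)$ in its cell. The vertices of that colour in the extended cell therefore form a $t$-local set $\{z,z'\}$ with $z'\in V'$. Adjacency to this set is 0, 1 valued and $(t+1)$-local. By Proposition 5.3 the new extended cells have locality at most

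$$t+(\ell+1)(t+1)\le3\ell t.$$

After the three pinnings of a stage they are thus $s$-local, where $s=\ell^4t$.

Extend $F$ to $A'$ by complementing $G'$ on the same pairs of cells as were complemented in $G$, and let $F$ be zero at inactive vertices. Then $F(v,w)$ is $2s$-local and the degree in $F$ is $(2s+1)$-local. The sum $\sum_v\binom{\deg v}{\Delta+1}$ has locality at most $(\Delta+1)(2s+1)+1\le6B^2s$ and vanishes on $V$. It therefore vanishes on $V'$, and $F$ has maximum degree at most $\Delta$ there too.

For a tuple $\bar w=(w_1,\dots,w_r)$ with $r\le B$, call $w_i$ *closed* if all its neighbours in $F$ occur in $\bar w$. The number of its neighbours outside $\bar w$ is $(2s+1)$-local and lies in $\{0,\dots,\Delta\}$. The indicator of being closed is a polynomial of degree $\Delta$ in this number, and so is $3\Delta s$-local.

Now take any function of $\bar w$, and possibly of further vertices, which depends only on the type of the whole tuple, the edges of $F$ within $\bar w$, which $w_i$ are closed, and which cells contain the $w_i$. Expanding it in products of indicators shows that it has locality at most $(B^2+3B\Delta+B)s$. Its sum over $\bar w$ is then $6B^2s$-local. We draw two consequences.

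First, a small component is a connected set of at most $B$ active vertices, all closed. Summing over the enumerations of such sets, with weight $1/r!$ for a set of size $r$, shows that membership of a small component is $6B^2s$-local. So is the number of small components of any given isomorphism class, where isomorphisms must preserve colours and extended cells. Hence

(∗) the unions of the small components of $F$ in $A$ and in $A'$ are isomorphic, by a map preserving colours and the extended cells present after the third pinning.

Secondly, the relation '$v$ sees $z$' is $6B^2s$-local. Indeed, a set $S$ of active vertices is the ball about $v$ of finite radius $\operatorname{dist}(v,z)$ exactly when the following hold. The graph $F[S]$ is connected and contains $v$ and $z$. With distances measured in $F[S]$, no vertex is farther from $v$ than $z$ is, and every vertex nearer to $v$ than $z$ is closed. There is at most one such $S$, and we sum over enumerations as before.

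By Proposition 5.3, the extended cells at the end of the stage have locality at most

$$s+6(\ell+1)B^2s\le\ell^{24}s=\ell^{28}t.$$

By (3) they are $\ell_0^{56}$-local after all the stages, and $3\ell_*\ell_0^{56}$-local after the last pinning. Thus all the localities used so far are less than $m$.

At the end each extended cell has one vertex in each graph. Its colour, and its adjacency to any other cell, are given by functions without arguments of locality at most $6\ell_*\ell_0^{56}+2\le m$. So there is an isomorphism from $G[A]$ to $G'[A']$ preserving colours and extended cells.

We carry this statement backwards through the stages. An isomorphism of the vertices which survive a stage preserves the cells on which the flip was defined, and so preserves $F$. No edge of $F$ joins a survivor to a small component. Combining the isomorphism with (∗) therefore gives an isomorphism of $F$ between the active sets of that stage, preserving colours and cells. Undoing the flip shows that it is an isomorphism from $G[A]$ to $G'[A']$. It also preserves the coarser cells with which the stage began. At the start $A=V$ and $A'=V'$, and the proof is complete. ∎

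## 6 Application

We now combine the two parts. One layer ranges over the colourings, and the layers below it supply each colouring with its deck.

**Example 6.1** *For $n\ge3$ take $m$ and the shape from Theorem 5.1. Let $\Lambda$ have $L=\sum_i\min(n_i,m)$ positions, and take $\phi,o,d_0,d_1$ from Theorem 4.1. Fix a colouring $\kappa$ of $\Lambda$ with $\min(n_i,m)$ positions of colour $i$, in which $o,d_0,d_1$ have colours $1,2,3$. The network $\mathcal M_n$ consists of the layers given by Proposition 3.3 for $\phi$, a layer with a node for each colouring of $V$ of the given shape, and an output node. A frame $a$ in the layer of $\phi$ is connected to a colouring $c$ when $c\circ a=\kappa$. Every colouring is connected to the output.*

**Theorem 6.1** *There is an absolute constant $C$ such that for every $n\ge3$ the Graph Recognition Symmetry Network $\mathcal M_n$ has at most 99 weight classes, at most $C^n$ nodes, and full discriminability.*

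**Proof:** The group $S_n$ is transitive on the colourings of the given shape, and on the pairs $(a,c)$ with $c\circ a=\kappa$. Each of the last two layers therefore needs one weight class and one threshold, giving at most $95+4$ classes. By Theorem 5.1(i) we have $n^L\le2^{C_0n/\log n}$, and there are at most $C_0^n$ colourings. This bounds the number of nodes.

Take the weights of Proposition 3.1, and suppose that $G$ and $G'$ give the same output. For every colouring $c$ there is then a colouring $c'$ whose activation under $G'$ equals that of $c$ under $G$. By Propositions 3.1 and 3.3,

$$\{\!\{\phi(G_a)\mid c\circ a=\kappa\}\!\}=\{\!\{\phi(G'_a)\mid c'\circ a=\kappa\}\!\}.\tag{4}$$

If each of $G$ and $G'$ is complete or empty, they are equal, because $\phi$ determines one entry. Otherwise we may assume that $G$ is neither. It then has distinct vertices $v_1,v_2,v_3$ with $G(v_1,v_2)\ne G(v_1,v_3)$. Choose $c$ by Theorem 5.1(ii). Every frame on the left of (4) sends $o,d_0,d_1$ to $v_1,v_2,v_3$, so Theorem 4.1 gives

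$$\{\!\{G_a\mid c\circ a=\kappa\}\!\}=\{\!\{G'_a\mid c'\circ a=\kappa\}\!\}.\tag{5}$$

Consider a sequence of at most $m$ colours which is borne by some tuple of distinct vertices. By the choice of $\kappa$ we can select distinct positions with these colours. Every tuple of distinct vertices with these colours occupies the selected positions in the same positive number of the frames in (5), and this number depends only on the shape. Restricting (5) to those positions shows that $(G,c)$ and $(G',c')$ have equally many such tuples of each type. Their $m$-decks are therefore equal, and $G\cong G'$ by Theorem 5.1(ii). ∎

Every computational layer uses at least two weight classes, so $\mathcal M_n$ has depth less than 50. Even its dismembered network in the sense of [17], whose nodes are the paths to the output, therefore has only $2^{O(n)}$ nodes. The dismemberments of both designs in [17] have at least $n!/2$. By allowing more weight classes we can reduce the depth much further.

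**Corollary 6.1** *There are Graph Recognition Symmetry Networks with full discriminability which have two hidden layers and $2^{O(n)}$ nodes.*

**Proof:** In Example 6.1 replace $\phi$ by a single listing of all entries of $x$. The hidden layers are then the frames and the colourings. Equation (4) becomes (5), and the rest of the proof is unchanged. ∎

The matching lower bound on the number of nodes is essentially known. A class of graphs decided by symmetric threshold circuits whose orbits have size $2^{o(n)}$ is invariant under Weisfeiler–Leman equivalence of dimension $o(n)$, see [3] and [9, Section 6]. On the other hand [7] gives a class which requires dimension $\Omega(n)$. Given a fully discriminating network, fix weights which distinguish all non-isomorphic graphs. Each node takes finitely many values, and the statement that it takes a given value is a Boolean combination of statements counting the values received through each weight class. This yields a symmetric threshold circuit for any isomorphism-closed class of graphs, with orbits no larger than the layers of the network. So $2^{o(n)}$ nodes are impossible, whatever the depth and the number of weights.

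## 7 Conclusions

Full discriminability of graphs can be attained with a number of weight classes independent of $n$, together with bounded depth and a number of nodes whose logarithm has the optimal order. The corresponding statement about weight classes is false for cyclic groups. The role played by the reconstruction conjecture in [17] is taken here by Theorem 5.1, which uses far smaller subgraphs but is allowed to colour the graph first.

These results concern what an architecture can distinguish in exact arithmetic. They do not bound the precision required, give a competitive isomorphism algorithm, or decide the reconstruction conjecture. The number 99 has not been optimised, and the constant $C$ given by the proof is enormous. We do not know the least possible number of weight classes, nor whether $C$ can be brought down to the value 2 of the conditional design in [17]. It would also be interesting to know whether a bounded number of colours suffices in Theorem 5.1, and which other families of permutation groups admit full discriminability with boundedly many weights.
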